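# On Weakly Learning Unate Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean function on $n$ bits is unate if it becomes monotone after some of its inputs are negated. Blum, Burch, and Langford showed that, under the uniform distribution, weak learning extends from monotone to unate functions at the price of polynomially many more examples. We prove that a polynomial price is unavoidable, and we determine it. For polynomially bounded $s$, the best expected correlation that can be guaranteed from $s$ random examples is
$$\Theta\left(\min\left\{\frac{\sqrt s\,\log^2 n}{n^{3/2}},\ \frac{\log n}{\sqrt n}\right\}\right).$$
Reaching the optimal order $(\log n)/\sqrt n$ therefore takes $\Theta(n^2/\log^2 n)$ examples, whereas $n^\epsilon$ suffice for monotone functions. Membership queries are far more useful. With $s$ of them the best expected correlation is $\Theta(\sqrt{s\log n}/n)$ for $2\log_2 n\le s\le n^{1-\epsilon}$, and for larger polynomial $s$ we determine it to within a factor $O(\sqrt{\log n})$. If the goal is only correlation $n^{-c}$ with probability $2/3$, for a fixed $c\ge2$, the gap between the oracles is exponential: the cost is $\Theta(n/\log^2 n)$ examples or $\Theta(\log n)$ queries. The lower bounds are information-theoretic, and the algorithms run in polynomial time.

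## 1. Introduction

We write bits as $\pm1$ and let $x\circ y$ denote the coordinatewise product. A function $f:\{-1,1\}^n\to\{-1,1\}$ is *unate* if $f(x)=g(\sigma\circ x)$ for some monotone $g$ and some *orientation* $\sigma\in\{-1,1\}^n$. Unate functions model a learner who knows that each attribute pushes the label in a consistent direction but has not been told the directions. This paper asks what that missing information costs.

The *correlation* of a hypothesis $h$ with $f$ is $\langle f,h\rangle=\mathbf E_x[f(x)h(x)]$ for uniform $x$. Correlation $\gamma$ corresponds to error $(1-\gamma)/2$. A learner sees $f$ through one of two oracles. The oracle $SAMPLE$ returns $(x,f(x))$ for a fresh uniform $x$. The oracle $MEMBER$ returns $f(x)$ for an adaptively chosen $x$, so it can simulate $SAMPLE$. Unless we say otherwise, we judge a learner by its expected correlation on its worst unate target.

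Weak learning of monotone functions is well understood. Kearns, Li, and Valiant [8] obtained correlation $\Omega(1/n)$, and Bshouty and Tamon [5] obtained $\Omega((\log^2n)/n)$. Blum, Burch, and Langford [3] reached $\Omega(1/\sqrt n)$, with a constant later improved by Amano and Maruoka [1]. They also proved that polynomially many calls to either oracle give at most $O((\log n)/\sqrt n)$. O'Donnell and Wimmer [13] matched this bound, and for any fixed $\epsilon>0$ their method needs only $n^\epsilon$ random examples.

For unate functions, Lemma 9 of [3] first estimates the orientation and then runs the monotone learner. Applied to the learner of [3], it uses on the order of $n^4\log n$ examples. Later work on unateness has largely concerned testing, of functions [6, 10] and recently of distributions [11]. We know of no earlier lower bound showing that unate functions are harder to learn weakly than monotone ones.

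We show that they are much harder, and that the difficulty depends strongly on the oracle. Theorems 1, 6, and 7 give algorithms, and Theorem 8 gives lower bounds. The table lists the resulting number of oracle calls for three goals.

| Goal | $SAMPLE$ | $MEMBER$ |
|---|---|---|
| Correlation $n^{-c}$ with probability $2/3$, for fixed $c\ge2$ | $\Theta(n/\log^2n)$ | $\Theta(\log n)$ |
| Expected correlation $n^{-\alpha}$, for fixed $1/2<\alpha<1$ | $\Theta(n^{3-2\alpha}/\log^4n)$ | $\Theta(n^{2-2\alpha}/\log n)$ |
| Expected correlation $\eta(\log n)/\sqrt n$, for small fixed $\eta>0$ | $\Theta(n^2/\log^2n)$ | $\Omega(n)$ and $O(n\log n)$ |

Only the last entry has a gap. The query bound in the middle row is stronger by a logarithmic factor than what counting one bit per query gives. In that range a learner must spend $\Omega(\log n)$ queries for each variable's worth of orientation, so repeated binary search is optimal up to a constant.

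Throughout, $n$ is sufficiently large and $\lg$ means $\log_2$. We allow hypotheses to take values in $[-1,1]$. This gives no extra power, since $\mathrm{sign}(h(x)-\theta)$ has the same expected correlation as $h$ when $\theta$ is uniform in $[-1,1]$. If the thresholds for different $x$ are pairwise independent, Chebyshev's inequality shows that with high probability the correlation changes only by an exponentially small amount.

We write $\widehat F(S)$ for Fourier coefficients and $D_iF(x)=(F(x^{i\to1})-F(x^{i\to-1}))/2$ for discrete derivatives. We use the Poincaré inequality and two forms of hypercontractivity [12]: for real-valued $F$ and $0\le\rho\le1$,
$$\mathrm{Var}\,F\le\sum_i\|D_iF\|_2^2,\qquad \sum_S\rho^{|S|}\widehat F(S)^2\le\|F\|_{1+\rho}^2,\qquad \|F\|_4^2\le\sum_S3^{|S|}\widehat F(S)^2 .$$

## 2. Learning from random examples

**Theorem 1** *For every $s\ge1$, a polynomial-time algorithm making at most $s$ calls to $SAMPLE$ achieves, on every unate function, expected correlation*
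$$\Omega\left(\min\left\{\frac{\sqrt s\,\log^2n}{n^{3/2}},\ \frac{\log n}{\sqrt n}\right\}\right).$$

Fix a unate $f$ with orientation $\sigma$. Variable $i$ is *pivotal* at $x$ if $D_if(x)\ne0$, in which case $D_if(x)=\sigma_i$. Let $I_i$ be the probability of this event, so that $\widehat f(\{i\})=\sigma_iI_i$, and let $W=\sum_iI_i^2$. Following [3], call $f$ *fair* if $\mathbf Ef=0$. Call it *roughly fair* if $|\mathbf Ef|\le1/2$.

Let $p=27/\lg n$. A *walk* starts at a uniform point and, for $i=1,\dots,n$ in turn, flips bit $i$ with probability $p$. The point reached before step $i$ is uniform, so $f$ changes at that step with probability $pI_i$. Call $f$ *sensitive* if its values at the two ends of a walk differ with probability at least $1/5$.

The proof uses four lemmas. The first is a simple quantitative case of the noise sensitivity theorem of Benjamini, Kalai, and Schramm [2]. Its last assertion is due to Kahn, Kalai, and Linial [7].

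**Lemma 2** *If $f$ is roughly fair, then $W\ge n^{-1/4}$ or $f$ is sensitive. In either case $W=\Omega((\log^2n)/n)$.*

Denote the examples by $(x^j,b_j)$ for $1\le j\le s$, and put $V=\sum_jb_jx^j\in\mathbb Z^n$.

**Lemma 3** *Let $f$ be roughly fair, let $s\le n$, and let $\lambda=\arctan\big(1/(4\sqrt{ns})\big)$. Then $h(y)=\sin(\lambda\,V\cdot y)$ has expected correlation at least $(W/8)\sqrt{s/n}$.*

With more examples we use a soft majority vote. Fix $r\ge1$. For $v\in\{-1,0,1\}^n$ with at most $r$ nonzero entries, define
$$H_v(y)=\tanh(v\cdot y/\sqrt r).$$
A walk is *tame for $v$* if each of its points $z$ satisfies $|v\cdot z|\le20\sqrt r$. Let $q_i(v)$ be the probability that a walk is tame for $v$ and $f$ changes at step $i$. Clearly $q_i(v)\le pI_i$.

**Lemma 4** *A walk is tame for $v$ with probability at least $49/50$. Moreover,*
$$\langle f,H_v\rangle=\sum_i\sigma_iv_iJ_i(v),$$
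*where $J_i(v)$ does not depend on $v_i$ and, for an absolute constant $\kappa>0$,*
$$\frac{\kappa\,q_i(v)\lg n}{\sqrt r}\le J_i(v)\le\frac{I_i}{\sqrt r}.$$

The last lemma follows [3] in estimating the orientation from empirical correlations. It applies even when almost half of the estimates are wrong.

**Lemma 5** *Let $s$ be odd, $r=n$, and $w_i=\mathrm{sign}(V_i)$. Then $H_w$ has nonnegative expected correlation. There is a constant $C$ such that, if $f$ is sensitive and $s\ge Cn$, then $H_w$ meets the bound of Theorem 1.*

**Proof of Theorem 1.** The algorithm chooses among three hypotheses at random.

- With probability $9/10$ it outputs the constant $b_1$, whose expected correlation is $(\mathbf Ef)^2$.
- With probability $1/20$ it uses Lemma 3 with $\min\{s,n\}$ examples.
- With probability $1/20$ it uses Lemma 5, discarding one example if $s$ is even.

If $f$ is not roughly fair, the expected correlation is at least $9/40-1/10=1/8$. Otherwise all three choices have nonnegative expected correlation, so it is enough that one of them meets the bound. If $s\le Cn+1$, the second does, by Lemmas 2 and 3. If $s$ is larger and $W\ge n^{-1/4}$, the second achieves $n^{-1/4}/8$. In the remaining case $f$ is sensitive, and the third meets the bound. ■

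The proof of Lemma 3 is a calculation, which we give in the appendix.

**Proof of Lemma 2.** Suppose $W<n^{-1/4}$. Apply hypercontractivity with $\rho=1/8$ to each $D_if$, and then Hölder's inequality:
$$\sum_S|S|\,8^{1-|S|}\widehat f(S)^2\le\sum_iI_i^{16/9}\le n^{1/9}W^{8/9}\le n^{-1/9}.$$
Let $d=(\lg n)/54$. The sets with $1\le|S|\le d$ have Fourier weight at most $8^dn^{-1/9}=n^{-1/18}$. Since $\mathrm{Var}f\ge3/4$, the sets with $|S|>d$ have weight at least $0.7$. The ends of a walk therefore get different labels with probability
$$\frac12\sum_S\widehat f(S)^2\left(1-(1-2p)^{|S|}\right)\ge0.35\,(1-e^{-1})>\frac15 .$$
Finally, a sensitive function has $p\sum_iI_i\ge1/5$, and $W\ge(\sum_iI_i)^2/n$. ■

**Proof of Lemma 4.** By Chebyshev's inequality, the starting point $x$ has $|v\cdot x|\le10\sqrt r$ except with probability $1/100$. The changes in $v\cdot z$ along the walk are independent, with mean zero and total variance at most $4pr\le r$. By Kolmogorov's inequality, their partial sums stay within $10\sqrt r$ except with probability $1/100$. This proves the first statement.

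For the second we use a standard covariance formula; see [9] for this approach to correlations of monotone functions. Let $x$ be uniform, and given $x$ let the bits $y_k$ be independent with means $\rho x_k$. Since $H_v$ has mean zero, expanding in the Fourier basis gives
$$\langle f,H_v\rangle=\sum_i\int_0^1\mathbf E\left[D_if(x)\,D_iH_v(y)\right]d\rho .$$
Put $\xi_i(y)=\sum_{k\ne i}v_ky_k$ and
$$\Delta(\xi)=\frac12\left(\tanh\frac{\xi+1}{\sqrt r}-\tanh\frac{\xi-1}{\sqrt r}\right).$$
Then $D_iH_v(y)=v_i\Delta(\xi_i(y))$, so the claimed identity holds with
$$J_i(v)=\int_0^1\mathbf E\left[|D_if(x)|\,\Delta(\xi_i(y))\right]d\rho .$$
This expression does not involve $v_i$. The upper bound follows from $0\le\Delta\le1/\sqrt r$.

Suppose $|\xi_i(x)|\le20\sqrt r$. Given $x$, the variable $\xi_i(y)$ has mean $\rho\xi_i(x)$ and variance at most $r$. So with probability at least $3/4$ we have $|\xi_i(y)|\le22\sqrt r$, and then $\Delta(\xi_i(y))\ge\mathrm{sech}^2(23)/\sqrt r$. Hence
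$$J_i(v)\ge\frac{3\,\mathrm{sech}^2(23)}{4\sqrt r}\,\Pr\left[i\text{ is pivotal at }x\text{ and }|\xi_i(x)|\le20\sqrt r\right].$$
When a tame walk flips bit $i$, the value of $\xi_i$ is the average of $v\cdot z$ before and after the flip, so $|\xi_i|\le20\sqrt r$. The last probability is therefore at least $q_i(v)/p$. ■

**Proof of Lemma 5.** Fix $i$, and condition on the labels and on all example bits outside position $i$. This determines $w_k$ for $k\ne i$, and hence $J_i(w)$. It also determines the number $K_i$ of examples at which $i$ is pivotal.

Each of those examples contributes $1$ to $\sigma_iV_i$. The others contribute independent uniform signs, whose sum we call $Z$. By symmetry, and because $s$ is odd, the conditional mean of $\sigma_iw_i$ is $\Pr[|Z|<K_i]$. This event consists of the $K_i$ most likely values of $Z$. By Chebyshev's inequality, some $3\sqrt s$ or fewer values carry probability $3/4$. Therefore
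$$\mathbf E\langle f,H_w\rangle\ge\frac14\,\mathbf E\sum_i\min\{1,K_i/\sqrt s\}\,J_i(w)\ge0 .\tag{1}$$

Now let $f$ be sensitive. For every $w$ we have $\sum_iq_i(w)\ge1/5-1/50\ge1/6$. Let $A$ be the set of $i$ with $I_i\ge1/(12pn)$. The other variables contribute at most $1/12$ to this sum. So for every $w$,
$$\sum_{i\in A}J_i(w)\ge\frac{\kappa\lg n}{12\sqrt n}.$$
For $i\in A$, the binomial variable $K_i$ has mean $sI_i\ge(C\lg n)/324$. If $C$ is large, Chernoff bounds show that with probability at least $1/2$, every $i\in A$ has $K_i\ge sI_i/2\ge(s\lg n)/(648n)$. Substituting in (1) finishes the proof. ■

## 3. Learning from few queries or examples

### 3.1. Membership queries

If the ends of a walk have different labels, binary search finds a step at which $f$ changes. That step reveals one $\sigma_i$ with certainty. This way of finding an orientation is familiar from unateness testing [10].

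**Theorem 6** *For every $s\ge2\lg n$, a polynomial-time algorithm making at most $s$ calls to $MEMBER$ achieves, on every unate function, expected correlation*
$$\Omega\left(\min\left\{\frac{\sqrt{s\log n}}{n},\ \frac{\log n}{\sqrt n}\right\}\right).$$

**Proof.** We keep the first two choices in the algorithm of Theorem 1. The first handles functions that are not roughly fair. If $f$ is roughly fair and $W\ge n^{-1/4}$, the second achieves $\sqrt{\min\{s,n\}}\,n^{-3/4}/8$, which is more than we need. It remains to supply a third choice whose correlation is always nonnegative and which meets the bound for sensitive $f$.

Run $r=\min\{n,\lfloor s/(2+\lceil\lg n\rceil)\rfloor\}$ independent rounds. Each round draws a walk and queries its ends. If the labels differ, it uses binary search to return a variable and its orientation. Set $v_i=\sigma_i$ for every variable returned and $v_i=0$ otherwise, and output $H_v$.

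By Lemma 4, the correlation is the sum of $J_i(v)$ over the variables returned, which is nonnegative. Divide each term $J_i(v)$ equally among the rounds that returned $i$. We bound the expected share of one round when $f$ is sensitive.

Condition on the other rounds. Let $v'$ be the vector they define, and let $N_i$ be the number of them that return $i$. If our round returns $i$, then $v$ and $v'$ agree outside position $i$, so its share is $J_i(v')/(1+N_i)$.

Let $\beta_i$ be the probability that our round returns $i$ and its walk is tame for $v'$. Then $\beta_i\le q_i(v')$ and $\sum_i\beta_i\ge1/6$. By Lemma 4 and the Cauchy–Schwarz inequality, the expected share is at least
$$\frac{\kappa\lg n}{\sqrt r}\sum_i\frac{\beta_i^2}{1+N_i}\ \ge\ \frac{\kappa\lg n}{\sqrt r}\cdot\frac{(1/6)^2}{n+r}.$$
The $r$ rounds together give at least $\kappa\sqrt r\,(\lg n)/(72n)$. ■

### 3.2. Achieving some advantage

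We next ask only for an inverse-polynomial correlation, but require it with good probability.

**Theorem 7** *On every unate function, correlation at least $n^{-2}$ can be achieved in polynomial time with probability $2/3$, using either $O(n/\log^2n)$ calls to $SAMPLE$ or $\lg n+O(1)$ calls to $MEMBER$.*

**Proof.** A constant number of examples estimates $\mathbf Ef$ to within $1/8$ with probability $0.99$. Assume the estimate is this accurate. If it has magnitude at least $3/8$, output its sign. Otherwise $f$ is roughly fair.

With $SAMPLE$, draw $s$ new examples and output $h(y)=V\cdot y/(ns)$. Then
$$ns\,\langle f,h\rangle=\sum_jb_j\sum_i\widehat f(\{i\})\,x^j_i$$
is a sum of $s$ independent terms, each with mean $W$ and second moment $W$. By Lemma 2 we can ensure $s\ge40/W$ with $s=O(n/\log^2n)$. Chebyshev's inequality then gives $\langle f,h\rangle\ge W/(2n)\ge2n^{-2}$ with probability $0.9$.

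With $MEMBER$, draw ten walks with flip probability $1/2$ in place of $p$. Each has differently labeled ends with probability at least $3/8$, so one of them does with probability at least $0.99$. Search that walk, and output $\sigma_ix_i$ for the variable $i$ found. Its correlation is $I_i$. The chance that any of the ten walks changes $f$ at a variable with $I_i<n^{-2}$ is at most $5/n$. ■

**Remark.** For monotone $f$ the initial constant number of examples is enough. If $f$ is roughly fair, the fixed hypothesis $\frac1n\sum_iy_i$ has correlation $\frac1n\sum_iI_i\ge3/(4n)$.

## 4. Hardness of learning

One distribution over targets gives all of our lower bounds. The learner may use unlimited computation.

**Theorem 8** *Fix $c\ge1$. For all sufficiently large $n$ there is a distribution over fair unate functions for which the following hold whenever $1\le s\le n^c$. Probabilities are over the target, the examples, and the learner's coins, and constants depend only on $c$.*

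*(a) With $s$ calls to $SAMPLE$, the expected correlation is*
$$O\left(\min\left\{\frac{\sqrt s\,\log^2n}{n^{3/2}},\ \frac{\log n}{\sqrt n}\right\}\right).$$

*(b) With $s$ calls to $MEMBER$, the expected correlation is $O\big(\sqrt{\min\{s,n\}}\,(\log n)/n\big)$.*

*(c) If $\lg n\le s\le n/\lg^9n$, the bound in (b) improves to*
$$O\left(\frac{\log n}{n}\sqrt{\frac{s}{\log(n/s)}}\right).$$

*(d) Achieving correlation $n^{-c}$ with probability $2/3$ requires $\Omega(n/\log^2n)$ calls for a learner using $SAMPLE$, and more than $0.4\lg n$ calls for a learner using $MEMBER$.*

For fixed $\epsilon>0$ and $s\le n^{1-\epsilon}$, the bound in (c) is $O(\sqrt{s\log n}/n)$, which matches Theorem 6.

**Proof.** Our target is a randomly oriented, self-dual variant of the random DNF formulas of [3] and of Talagrand [14]. Randomly oriented functions built from such formulas also appear in lower bounds for testing unateness [6].

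Let $t=\lceil10c\lg n\rceil$ and $M=2t\,2^t$. Choose independent uniform $t$-element subsets $T_1,\dots,T_M$ of the variables. To evaluate $g(z)$, find the first set on which $z$ is constant and output that constant. If there is no such set, output $z_1$. The target is $f(x)=g(\sigma\circ x)$ for an independent uniform $\sigma$.

Raising a bit of $z$ cannot destroy a set that is all $1$ or create a set that is all $-1$. It follows that $g$ is monotone. Also $g(-z)=-g(z)$, so $f$ is fair.

Let $\pi_k=\binom kt/\binom nt$. For $z$ with $k$ entries equal to $1$, define
$$\phi(z)=\phi_k=\frac{\pi_k-\pi_{n-k}}{\pi_k+\pi_{n-k}},$$
and write $\phi_\sigma(x)=\phi(\sigma\circ x)$. Note that $\phi(-z)=-\phi(z)$. The first three claims show that a learner gains essentially nothing except through what it learns about $\sigma$.

**Claim 1** *For all $z$ we have $|\mathbf E_g[g(z)]-\phi(z)|\le2e^{-t}$. There is a $\delta=\Theta((\log n)/n)$ such that, for all $z$, $i$, and $j$,*
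$$|D_i\phi(z)|\le\delta,\qquad|D_i\phi(z)-D_j\phi(z)|=O(\delta^2),\qquad|\phi(z)|\le\delta\,|z_1+\dots+z_n| .$$

**Proof.** The point $z$ is constant on a random set with probability $\pi_k+\pi_{n-k}\ge(1/2-t/n)^t\ge2^{-t-1}$. So the default output is used with probability at most $e^{-t}$. Given that it is not used, $g(z)$ has mean $\phi_k$.

For $n/5\le k\le4n/5$ we have $\phi_k=\tanh(\ell(k)/2)$, where
$$\ell(k)=\sum_{j=0}^{t-1}\ln\frac{k-j}{n-k-j}.$$
On this interval $\ell'=O(t/n)$ and $\ell''=O(t/n^2)$. Thus the first differences of $\phi_k$ are $O(t/n)$ and its second differences are $O(t^2/n^2)$. For $k\le n/4$ we have $\pi_k/\pi_{n-k}\le3^{-t}$, so $\phi_k$ is within $2\cdot3^{-t}$ of $-1$ and the same bounds hold. The case $k\ge3n/4$ is symmetric.

Each $D_i\phi(z)$ equals $(\phi_{k+1}-\phi_k)/2$ or $(\phi_k-\phi_{k-1})/2$, which gives the first two inequalities. The third follows from $2\phi_k=\phi_k-\phi_{n-k}$. ■

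**Claim 2** *For any learner making at most $s$ oracle calls, with probability at least $1-e^{-n}$ its hypothesis satisfies $|\langle f,h\rangle-\langle\phi_\sigma,h\rangle|\le n^{-2c}$.*

**Proof.** Fix the learner's coins and the locations of its random examples. It is then a decision tree with at most $2^s$ leaves, each carrying a hypothesis. Fix $\sigma$ and one of these hypotheses $h$.

Replacing one set $T_m$ changes $g$ on at most a $4\cdot2^{-t}$ fraction of the cube, so it changes $\langle f,h\rangle$ by at most $8\cdot2^{-t}$. By the bounded differences inequality [4], $\langle f,h\rangle$ is farther than $n^{-2c}/2$ from its mean with probability at most $2\exp(-n^{-4c}2^t/(256t))$. By Claim 1 that mean is within $n^{-2c}/2$ of $\langle\phi_\sigma,h\rangle$. Since $2^t\ge n^{10c}$ and $s\le n^c$, a union bound over the leaves gives the claim. ■

The errors in Claim 2 are negligible compared with the bounds in (a)–(c). For those parts it therefore suffices to bound $\mathbf E\langle\phi_\sigma,h\rangle$. In all four parts we may fix the learner's coins and treat it as deterministic.

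Let $\tau$ denote everything the learner sees, and let $\sigma_{-i}$ denote $\sigma$ without its $i$th entry. Define
$$m_i(\tau)=\mathbf E\Big[\,\big|\mathbf E[\sigma_i\mid\tau,\sigma_{-i}]\big|\ \Big|\ \tau\Big].$$

**Claim 3** *For any joint distribution of $\sigma$ and $\tau$, and any $h$ determined by $\tau$,*
$$\mathbf E\langle\phi_\sigma,h\rangle\le\delta\;\mathbf E\Big[\Big(\sum_im_i(\tau)^2\Big)^{1/2}\Big].$$

**Proof.** Let $F(x)=\mathbf E[\phi_\sigma(x)\mid\tau]$. Given $\tau$, the mean of $\langle\phi_\sigma,h\rangle$ is $\langle F,h\rangle\le\|F\|_2$. We have
$$D_iF(x)=\mathbf E\left[\sigma_i\,(D_i\phi)(\sigma\circ x)\mid\tau\right].$$
The factor $(D_i\phi)(\sigma\circ x)$ depends on $\sigma$ only through $\sigma_{-i}$, and its magnitude is at most $\delta$. Hence $|D_iF(x)|\le\delta\,m_i(\tau)$. Since $F$ is odd it has mean zero, and the Poincaré inequality gives the claim. ■

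Because $m_i\le1$, Claim 3 gives the bound $\delta\sqrt n=O((\log n)/\sqrt n)$ in both (a) and (b).

To analyze random examples, we compare them with an *independent model*. In this model $\sigma,x^1,\dots,x^s$ are uniform and independent, and given these the labels are independent with means $\phi_\sigma(x^j)$.

**Claim 4** *The joint distribution of $\sigma$ and $s$ random examples is within total variation distance $n^{-2}$ of the independent model.*

**Proof.** Fix $\sigma$ and the points $x^j$. Each set $T_m$ defines a vector $X\in\{-1,0,1\}^s$. Its entry $X_j$ is the value of $\sigma\circ x^j$ on $T_m$ if that value is constant, and $0$ otherwise. The labels are determined by these $M$ independent vectors. Replace each of them by a vector $Y$ with the same marginals and independent entries. The labels then become independent, with means $\mathbf E_g[g(\sigma\circ x^j)]$.

To bound the cost of one replacement, let
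$$\zeta=\sum_{j\ne j'}\big(\Pr[X_jX_{j'}\ne0]+\Pr[Y_jY_{j'}\ne0]\big).$$
Consider the sum of $|\Pr[X=u]-\Pr[Y=u]|$ over vectors $u$. Those with two or more nonzero entries contribute at most $\zeta$. Because the marginals agree, those with one nonzero entry also contribute at most $\zeta$. So $X$ and $Y$ are within total variation distance $2\zeta$.

Averaged over the points $x^j$, the value of $\zeta$ is at most $2s^24^{1-t}$. All $M$ replacements therefore cost $O(ts^22^{-t})$. By Claim 1, moving the means to $\phi_\sigma(x^j)$ costs at most $se^{-t}$ more. The total is less than $n^{-2}$. ■

**Proof of part (a).** By Claim 4 we may work in the independent model. We test one coordinate of $\sigma$ at a time, as in Assouad's method [15]. Fix $\sigma_{-i}$, and let $P_+$ and $P_-$ be the distributions of $\tau$ for $\sigma_i=1$ and $\sigma_i=-1$. The mean square of $\mathbf E[\sigma_i\mid\tau,\sigma_{-i}]$ is
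$$\frac12\sum_\tau\frac{(P_+(\tau)-P_-(\tau))^2}{P_+(\tau)+P_-(\tau)}\le\sum_\tau\left(\sqrt{P_+(\tau)}-\sqrt{P_-(\tau)}\right)^2 .$$
The right side is a squared Hellinger distance, so it is at most $s$ times its value for one example.

For one example $x$, the two label distributions have probabilities differing by at most $\delta$. If $|\phi_\sigma(x)|\le1/2$ for both values of $\sigma_i$, all these probabilities are at least $1/4$, and the squared distance is at most $2\delta^2$. By Claim 1 and Hoeffding's inequality, the remaining $x$ have probability $\exp(-\Omega(n/\log^2n))\le\delta^2$. One example therefore contributes at most $4\delta^2$.

By Jensen's inequality, $\mathbf E[m_i^2]\le4s\delta^2$. Claim 3 now gives
$$\mathbf E\langle\phi_\sigma,h\rangle\le2\delta^2\sqrt{ns}=O\left(\frac{\sqrt s\,\log^2n}{n^{3/2}}\right).$$

**Proof of part (b).** Fix a hypothesis $h$ and let $G(\sigma)=\langle\phi_\sigma,h\rangle$, which has mean zero. For a unit vector $a\in\mathbb R^n$, writing $z=\sigma\circ x$,
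$$\sum_ia_i\sigma_iD_iG(\sigma)=\mathbf E_x\Big[h(x)\sum_ia_iz_iD_i\phi(z)\Big]\le\delta\,\mathbf E|a\cdot z|+O(\delta^2\sqrt n)\le2\delta .$$
Here we used Claim 1 to replace each $D_i\phi(z)$ by $D_1\phi(z)$. It follows that $\sum_i(D_iG)^2\le4\delta^2$ everywhere.

We now use a standard consequence of the logarithmic Sobolev inequality [4, Chapter 5]. If a mean-zero function on the cube satisfies $\sum_i(D_iG)^2\le A^2$ everywhere, then $\mathbf Ee^{\lambda G}\le e^{\lambda^2A^2}$ for all $\lambda>0$. The learner has at most $2^s$ possible hypotheses, so the expected maximum of their values $G(\sigma)$ is at most
$$\min_{\lambda>0}\frac{s\ln2+4\lambda^2\delta^2}{\lambda}\le4\delta\sqrt s .$$

**Proof of part (c).** Now $\tau$ is a leaf of the learner's decision tree. Let $Q$ be the set of points queried on the way to $\tau$. Let $\mathrm{Piv}(Q)$ be the set of variables that are pivotal for $f$ at some point of $Q$.

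Consider the event that the learner reaches $\tau$ and $i\notin\mathrm{Piv}(Q)$. It is unaffected if we flip $\sigma_i$ and keep $g$ and $\sigma_{-i}$ fixed. So given $\sigma_{-i}$, the sign $\sigma_i$ is unbiased on this event, and therefore
$$m_i(\tau)\le\Pr[i\in\mathrm{Piv}(Q)\mid\tau].\tag{2}$$
The next claim shows that it is very unlikely for many specified variables to be pivotal. Put $u=\lceil\sqrt{ns}\,\rceil$ and $a=\frac14\ln(n/s)$.

**Claim 5** *Let $\lg n\le s\le n/\lg^9n$. For every fixed set $Q$ of at most $s$ points and every fixed set $U$ of $u$ variables,*
$$\mathbf E\,\exp\big(a\,|\mathrm{Piv}(Q)\cap U|\big)\le e^{122s}.$$

**Proof.** The range of $s$ gives $1\le a\le s$, $\ ue^a\le n/t^2$, and $au\le n/(4t^2)$.

Each $x\in Q$ divides the variables into two *sides* according to the signs of $\sigma\circ x$. Call $\sigma$ *good* if every side has size at most $(1+1/t)n/2$. By Hoeffding's inequality, the other $\sigma$ contribute at most $2s\,e^{-n/(2t^2)}e^{au}\le1$ to the expectation. Fix a good $\sigma$.

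Suppose that $i\ne1$ is pivotal for $g$ at $z$. Then one of $z^{i\to1}$ and $z^{i\to-1}$ is constant on some set $T_m$. The first such set must contain $i$, since otherwise it would give both points the same label. Its other elements lie on one side of $z$. Hence
$$|\mathrm{Piv}(Q)\cap U|\le1+\sum_{m=1}^MX_m,$$
where $X_m=|T_m\cap U|$ if $T_m\subseteq Z\cup U$ for some side $Z$, and $X_m=0$ otherwise. The $X_m$ are independent.

View $T_m$ as an ordered tuple of distinct variables. There are at least $n^t/2$ such tuples. If $X_m>0$, then some entry lies in $U$ and all entries lie in $Z\cup U$ for one of at most $2s$ sides $Z$. Giving weight $e^a$ to each entry in $U$, we obtain
$$\mathbf E\left[e^{aX_m}-1\right]\le2s\cdot\frac2{n^t}\cdot t\,ue^a\left(\frac n2\Big(1+\frac1t\Big)+ue^a\right)^{t-1}\le\frac{8e^2s}{t\,2^t}\le\frac{60s}{t\,2^t}.$$
Since $M=2t\,2^t$, we get $\mathbf E\exp(a\sum_mX_m)\le e^{120s}$. The whole expectation is at most $e^{a+120s}+1\le e^{122s}$. ■

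Fix a leaf $\tau$ of positive probability, and let $U$ consist of the $u$ variables with the largest $m_i(\tau)$. Both $Q$ and $U$ are determined by the leaf, so Claim 5 applies to them. Conditioning on $\tau$ multiplies the expectation in that claim by at most $1/\Pr[\tau]$. By (2) and Jensen's inequality,
$$\sum_{i\in U}m_i(\tau)\le B(\tau),\qquad\text{where }B(\tau)=\frac{122s+\ln(1/\Pr[\tau])}{a}.$$
Every variable outside $U$ has $m_i\le B/u$. Consequently
$$\sum_im_i^2\le B+\frac{nB^2}{u^2}\le B+\frac{B^2}{s}.$$
The tree has at most $2^s$ leaves, so $\mathbf E\ln(1/\Pr[\tau])\le s\ln2$ and $\mathbf EB\le123s/a$. By Claim 3,
$$\mathbf E\langle\phi_\sigma,h\rangle\le\delta\left(\sqrt{\mathbf EB}+\frac{\mathbf EB}{\sqrt s}\right)=O\big(\delta\sqrt{s/a}\big),$$
which is the bound in (c).

**Proof of part (d).** By Claim 2, except with probability $e^{-n}$, correlation $n^{-c}$ implies $\langle\phi_\sigma,h\rangle>0$. If $\tau$ were independent of $\sigma$, this would have probability at most $1/2$, because $\phi_{-\sigma}=-\phi_\sigma$. So it is enough to show that $(\sigma,\tau)$ is within total variation distance $0.1+o(1)$ of a pair in which $\tau$ is independent of the uniform $\sigma$.

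For $SAMPLE$, pass to the independent model by Claim 4. For each $\sigma$, the $\chi^2$ divergence of the examples from examples with uniformly random labels is
$$\left(1+\mathbf E[\phi^2]\right)^s-1\le e^{sn\delta^2}-1,$$
by Claim 1. Total variation distance is at most half the square root of this divergence. It is below $0.1$ when $s\le1/(30n\delta^2)=\Theta(n/\log^2n)$.

For $MEMBER$, let $L_\tau(\sigma)$ be the probability over $g$ of reaching the leaf $\tau$. At any fixed $z$, variable $i$ is pivotal for $g$ with probability $\mathbf E_g[D_ig(z)]\le\delta+2e^{-t}\le2\delta$. Flipping $\sigma_i$ can affect whether $\tau$ is reached only if $i\in\mathrm{Piv}(Q)$, so $|D_iL_\tau|\le s\delta$. By the Poincaré inequality, the distance from independence is
$$\frac12\sum_\tau\mathbf E_\sigma\big|L_\tau(\sigma)-\mathbf EL_\tau\big|\le2^s\,s\,\delta\sqrt n .$$
This is $o(1)$ for $s\le0.4\lg n$, which completes the proof of Theorem 8. ■

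## 5. Conclusions

With polynomial resources, unate and monotone functions can be learned to the same correlation up to a constant factor, but the amounts of data required are very different. For random examples we have found the tradeoff for unate functions up to a constant at every polynomial sample size. In particular, any replacement for the reduction of [3] needs $\Omega(n^2/\log^4n)$ examples to reach expected correlation $\Omega(1/\sqrt n)$.

For membership queries our bounds match when $2\lg n\le s\le n^{1-\epsilon}$, and again for polynomial $s\ge n\log n$. Between these ranges they differ by a factor of at most $O(\sqrt{\log n})$. We have not determined whether the optimal correlation needs $\Theta(n)$ queries, $\Theta(n\log n)$ queries, or something in between. Inequality (2) cannot settle this, since after about $n/\log n$ random queries a constant fraction of the variables may already have been pivotal somewhere. We conjecture that $\Theta(n\log n)$ is the answer.

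## References

[1] K. Amano and A. Maruoka. On learning monotone Boolean functions under the uniform distribution. *Theoretical Computer Science*, 350(1):3–12, 2006.

[2] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90:5–43, 1999.

[3] A. Blum, C. Burch, and J. Langford. On learning monotone Boolean functions. In *FOCS*, pages 408–415, 1998.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *JACM*, 43(4):747–770, 1996.

[6] X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. In *STOC*, 2017. arXiv:1702.06997.

[7] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, pages 68–80, 1988.

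[8] M. Kearns, M. Li, and L. Valiant. Learning Boolean formulas. *JACM*, 41(6):1298–1328, 1994.

[9] N. Keller, E. Mossel, and A. Sen. Geometric influences II: correlation inequalities and noise sensitivity. *Ann. Inst. H. Poincaré Probab. Statist.*, 50(4), 2014.

[10] S. Khot and I. Shinkar. An $\widetilde O(n)$ queries adaptive tester for unateness. In *RANDOM*, 2016. arXiv:1608.02451.

[11] D. Lee, S. Nadimpalli, M. Qiao, and R. Rubinfeld. Testing unate distributions. arXiv:2607.01573, 2026.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] R. O'Donnell and K. Wimmer. KKL, Kruskal–Katona, and monotone nets. *SIAM J. Computing*, 42(6):2375–2399, 2013.

[14] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

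**Proof of Lemma 3.** Write $\beta=\tan\lambda=1/(4\sqrt{ns})$ and $\iota=\sqrt{-1}$. For points $x,y$ of the cube,
$$e^{\iota\lambda\,x\cdot y}=(\cos\lambda)^n\prod_k(1+\iota\beta x_ky_k).$$
Since $f(x)=\pm1$, it follows that
$$\mathbf E_x\,e^{\iota\lambda f(x)\,x\cdot y}=\mathbf E_x\cos(\lambda\,x\cdot y)+\iota\,\mathbf E_x\big[f(x)\sin(\lambda\,x\cdot y)\big]=(\cos\lambda)^n\big(1+\iota R(y)\big),$$
where
$$R(y)=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}\,\beta^{|S|}\,\widehat f(S)\prod_{k\in S}y_k .$$
The examples are independent, so
$$\mathbf E[h(y)]=\gamma\,\mathrm{Im}\big[(1+\iota R(y))^s\big],\qquad\text{where }\gamma=(1+\beta^2)^{-ns/2}\ge e^{-1/32}>0.96 .$$
Also $\gamma\,|1+\iota R(y)|^s\le1$, since this is the modulus of an average of complex numbers of modulus one.

The function $\xi\mapsto\gamma\,\mathrm{Im}[(1+\iota\xi)^s]$ is odd, with derivative $\gamma s$ at zero. By the last inequality, its third derivative has magnitude at most $s^3$ for $|\xi|\le|R(y)|$. Taylor's theorem gives
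$$\mathbf E\langle f,h\rangle\ge\gamma s\,\langle f,R\rangle-\frac{s^3}{6}\,\|R\|_3^3 .$$

Since $f$ is roughly fair, $\sum_iI_i\ge\mathrm{Var}f\ge3/4$. Thus $W\ge1/(2n)$ and $\beta^2\le W/8$. By Parseval's identity,
$$\langle f,R\rangle\ge\beta W-\beta^3\ge\tfrac78\,\beta W .$$
By hypercontractivity,
$$\|R\|_3^2\le\|R\|_4^2\le3\beta^2W+27\beta^6\le4\beta^2W .$$
Finally $W\le1$, and $s^2\beta^2\le1/16$ because $s\le n$. Therefore
$$\mathbf E\langle f,h\rangle\ge s\beta W\left(0.96\cdot\frac78-\frac43\,s^2\beta^2\right)\ge\frac{s\beta W}{2}=\frac W8\sqrt{\frac sn}. \qquad ■$$
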